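\documentclass{article}
\usepackage{amssymb,amsthm,amsmath,amsfonts}
\usepackage{microtype}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hyp}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cD}{\mathcal D}
\newcommand{\fA}{\mathfrak A}
\newcommand{\fM}{\mathfrak M}
\newcommand{\fm}{\mathfrak m}

\begin{document}

\title{Dense skip connections remove all spurious local minima
of deep networks on normalized data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider neural networks in which each layer is connected to all later
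layers. Suppose that the inputs are distinct and lie on an ellipsoid, as
normalized or binary inputs do. We prove that once the network is deep enough,
every local minimum of the training error is global. This holds for arbitrary
desired outputs, for sigmoid, tanh and softplus activations, and for layers as
narrow as one node. In fact, the map from weights to outputs is open at every
point. For softplus networks and $J$ generic normalized inputs of high
dimension, depth $O(J^{3/2})$ excludes spurious minima. Two examples show that
neither the skip connections nor the normalization can be omitted.
\end{abstract}

\section{Introduction}

Skip connections are a standard part of deep architectures such as ResNets
\cite{he} and DenseNets \cite{huang}. In experiments they make the error surface
look nearly convex \cite{li}, and Orhan and Pitkow \cite{orhan} argued that they
remove singularities which slow down training. Agarwal, Klobusicky and Schonfeld
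\cite{aks}, extending Wu et al.\ \cite{wu}, studied backpropagation with
momentum on directed acyclic graphs (DAGs) in which a layer may feed any later
layer. They showed that the error decreases and its gradient tends to zero if
the weights stay bounded and the step is small. This leaves open whether the
limiting error is optimal, and they closed by asking how optimality depends on
depth and skip connections.

One obstacle to optimality is a \emph{spurious} local minimum, meaning a local
minimum which is not global. It was long believed that width rules these out
\cite{yu}. Ding, Li and Sun \cite{ding} disproved this. For common smooth
activations and sufficiently many generic inputs, they constructed spurious
minima in sequential networks of arbitrary depth and arbitrarily large width,
and asked for conditions under which none exist.

The known positive results for deep nonlinear networks leave room for such
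examples. Nguyen and Hein \cite{nh} treat critical points satisfying
nondegeneracy conditions. For residual networks, local minima are no worse than
certain linear models \cite{shamir,kb,khk}. Closest to our work, Nguyen,
Mukkamala and Hein \cite{nmh} showed that one skip connection to the output per
sample excludes bad valleys and \emph{strict} spurious minima, and noted that
non-strict ones may remain. All spurious minima have been excluded by adding a
regularized exponential node \cite{liang}, and in some settings with quadratic
activations \cite{kaz}, where the norm of the input is used as a regressor.
Recently, Zimmermann et al.\ \cite{zim} excluded those with nonnegative output
weights for shallow ReLU networks with a linear skip, Gaussian population loss,
and planar teachers with positive output weights.

Our main result, Theorem \ref{main}, shows that a sufficiently deep network with
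all skip connections has no spurious minima on normalized inputs. The activation
and the error are the usual ones, and there is no genericity assumption on
weights, inputs or desired outputs. Any dataset can be put on a sphere by
appending one coordinate. The depth in this theorem is not explicit. Theorem
\ref{explicit} gives a polynomial depth for activations such as softplus when
the number of samples is at most about half the square of the input dimension.

We prove Theorem \ref{main} by showing that the map from weights to outputs is
open, a criterion developed by Nouiehed and Razaviyayn \cite{nr}. As in
\cite{lb,khk}, we change the weights without changing the outputs until the
gradient reveals more information. Such changes must now separate samples on
which nearly all nodes have the same slope, and this requires solving a highly
degenerate nonlinear system. We solve it to leading order with the Dvoretzky
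theorem for polynomials of Dol'nikov and Karasev \cite{dk}. The skip connections
then make this solution nondegenerate, so that it can be corrected to an exact
one.

Section \ref{sec:arch} states the results, Section \ref{sec:ex} gives the two
examples, and Section \ref{sec:proof} contains the main proofs.

\section{Networks with dense cross-layer connectivity}\label{sec:arch}

\subsection{Architecture and error}

Consider layers $0,\dots,L$ with $l_0,\dots,l_L\ge1$ nodes and an activation
$g:\R\to\R$, applied entrywise. The \emph{dense network} is given by
\begin{equation}\label{net}
H_0=x,\qquad S_j=b_j+\sum_{i<j}H_iv_{(i,j)},\qquad H_j=g(S_j).
\end{equation}
This is the architecture of \cite{aks}, with the biases $b_j$ regarded as
weights from a constant input. A network is \emph{sequential} if only the
matrices $v_{(j-1,j)}$ are present. We write $v$ for the vector of all weights
and biases. For inputs $x^1,\dots,x^J\in\R^{l_0}$, let
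\begin{equation}
F(v)=(S_L^1,\dots,S_L^J),\qquad E(v)=\sum_{p=1}^J\phi_p(S_L^p),\qquad
E_{\min}=\sum_{p=1}^J\inf\phi_p .
\end{equation}

\begin{hyp}\label{hyp}\hspace{0.5em}
\begin{enumerate}
\item The function $g$ is real analytic, $g'(s)=g'(t)$ only if $s=\pm t$, and
$g''$ and $g'''$ have no common zero.
\item The inputs are distinct and lie on an ellipsoid, that is, on the image of
the unit sphere under an invertible affine map.
\item Each $\phi_p:\R^{l_L}\to\R$ is $C^2$, and each of its stationary points is
a global minimum.
\end{enumerate}
\end{hyp}

Part (1) holds for the sigmoid, tanh, arctan, erf and softplus functions. Part
(3) holds for smooth convex losses. When $g'$ has no zeros, it also holds for
the error $\phi_p(S)=\|d^p-g(S)\|^2/2$ used in \cite{aks}.

\subsection{Optimality of local minima}

Call a homogeneous polynomial of degree $r$ \emph{round} on a subspace of a
Euclidean space if it is a multiple of $\|\cdot\|^r$ there. For odd $r$ this
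means that it vanishes there. We will use the following result.

\begin{lemma}[{\cite[Theorems 1 and 4]{dk}}]\label{round}
For positive integers $r,k$ there is $n(r,k)$ such that every homogeneous
polynomial of degree $r$ on $\R^n$, $n\ge n(r,k)$, is round on some
$k$-dimensional subspace.
\end{lemma}

The odd case goes back to Birch \cite{birch}. Applying the lemma repeatedly, we
can make any fixed number of polynomials of bounded degree round on a common
subspace.

\begin{theorem}\label{main}
For all $J$ and $l$ there is $L_0(J,l)$ with the following property. Assume (1)
and (2), and let $L\ge L_0$ and $l_1,\dots,l_L\le l$. Then every neighborhood of
every weight vector $v$ of the dense network contains some $v'$ with
\begin{equation}\label{regular}
F(v')=F(v),\qquad DF(v')\ \hbox{surjective}.
\end{equation}
Consequently $F$ is an open map. If (3) also holds, every local minimum of $E$
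is global and has error $E_{\min}$.
\end{theorem}

\begin{theorem}\label{explicit}
Assume (1)--(3). Suppose that $g''$ has no zeros, that the hidden layers have a
common width, and that every function on the inputs is the restriction of a
polynomial of degree at most two. Suppose also that every set of fewer than
$\kappa$ inputs is affinely independent. If
\begin{equation}\label{depth}
L\ge 2J^2/\kappa+(l_L+2)J,
\end{equation}
then every local minimum of $E$ for the dense network has error $E_{\min}$.
\end{theorem}

\begin{remark}
For $l_0\ge2$, the polynomials of degree at most two form a space of dimension
$l_0(l_0+3)/2$ on the sphere. If $J$ is at most this number, almost every choice
of inputs on the sphere satisfies the hypotheses with $\kappa=l_0+2>\sqrt{2J}$.
Thus $L\ge\sqrt2\,J^{3/2}+(l_L+2)J$ suffices. For $28\times28$ images, the range
is $J\le 308{,}504$.
\end{remark}

These theorems have a consequence for training. A step of backpropagation with
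the adaptive momentum of \cite{aks} takes $v^k$ to a point $\tilde v^{k+1}$ with
\begin{equation}\label{step}
\|\tilde v^{k+1}-v^k+\eta\nabla E(v^k)\|\le\alpha\eta\|\nabla E(v^k)\|,
\qquad 0\le\alpha<1 .
\end{equation}
We follow each step by a random trial. Draw $\xi^{k+1}$ independently and
uniformly from the ball of radius $\rho$ about zero. Set
$v^{k+1}=\tilde v^{k+1}+\xi^{k+1}$ if this has smaller error than
$\tilde v^{k+1}$, and $v^{k+1}=\tilde v^{k+1}$ otherwise.

\begin{corollary}\label{conv}
Assume (1)--(3) and the hypotheses of Theorem \ref{main} or \ref{explicit}. For
each $\alpha$ and each bounded set $\mathcal B$ there is $\eta_0>0$ such that
the following holds for $0<\eta\le\eta_0$, every $\rho>0$ and every initial
point. Almost surely, either the weights leave $\mathcal B$ or
$E(v^k)\to E_{\min}$.
\end{corollary}

The trials, which may be arbitrarily small, serve to escape degenerate saddles.
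We do not claim the same conclusion without them.

\section{Examples}\label{sec:ex}

In this section $g$ is analytic and not a polynomial, $L\ge2$, $l_L=1$, and
$\phi_p(S)=(S+r_p)^2/2$ for some nonzero $r\in\R^J$. Thus
\begin{equation}\label{exE}
E=\tfrac12\|r\|^2+\langle r,F\rangle+\tfrac12\|F\|^2 .
\end{equation}
The output layer can rescale $F$. Hence a local minimum with $F=0$ is spurious
as soon as $\langle r,F\rangle\ne0$ for some weights. Fix $b$ with
$g'(b)g''(b)\ne0$.

\subsection{Depth without skip connections}

\begin{proposition}\label{seq}
For each $l_0\ge2$ there is a dataset on the unit sphere on which every
sequential network with $l_1\le l_0$ has a spurious local minimum, whatever its
depth and its other widths.
\end{proposition}

\begin{proof}
Choose the inputs so that a polynomial of degree at most two which vanishes on
them vanishes on the sphere. Take enough of them that some $r\ne0$ is orthogonal
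to the values of all polynomials of degree at most four. Write
$F_p=f_\theta(Wx^p)$, where $W$ is the first weight matrix and $\theta$ holds
the other parameters.

Choose $\theta^*$ so that $f=f_{\theta^*}$ has the form
$f(y)=\psi(\sum_ig(b+y_i))$, with $f(0)=0$ and $\nabla f(0)\ne0$. This is done
by sending the sum of the first hidden layer to the output along a single path.
The Hessian $\nabla^2f(0)$ is definite on the hyperplane $\nabla f(0)^\perp$.

We claim that $\|F\|\ge c\|W\|^2$ near $(\theta^*,0)$, for some $c>0$. Otherwise
there are $\theta_n\to\theta^*$ and $W_n\to0$ with $\|F\|=o(\|W_n\|^2)$ and
$W_n/\|W_n\|\to\hat W$. The quadratic Taylor polynomial of
$x\mapsto f_{\theta_n}(W_nx)$ is then $o(\|W_n\|^2)$ on the inputs, and hence on
the sphere. Its odd part shows that $\hat W$ maps into $\nabla f(0)^\perp$.
Since $l_1-1<l_0$, the matrix $\hat W$ has a kernel. The even part shows that
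$\nabla^2f(0)(\hat Wx,\hat Wx)$ is constant on the sphere, so it is zero.
Definiteness gives $\hat W=0$, a contradiction.

As $\langle r,F\rangle=O(\|W\|^5)$, (\ref{exE}) shows that $(\theta^*,0)$ is a
local minimum. Later layers can approximate the identity, so $F$ can approximate
any vector $(g(b'+w\cdot x^p))_p$. These vectors span $\R^J$ \cite{leshno}, so
the minimum is spurious.
\end{proof}

\subsection{Skip connections without normalization}

The next example adapts the construction of \cite{ding}. Its hypothesis holds
for generic inputs in $\R^{l_0}$ when $J\ge(l_0+1)(l_0+2)/2$.

\begin{proposition}\label{quadric}
Suppose that no polynomial $x^TAx+w\cdot x+c$, with $A\ne0$ positive
semidefinite, vanishes on all inputs. Then for some $r$, every dense network has
a spurious local minimum.
\end{proposition}

\begin{proof}
The vectors $((x^p)^TAx^p)_p$ with $A\succeq0$ and $\operatorname{tr}A=1$ form a
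compact convex set, disjoint from the space of affine functions of the inputs.
By separation, some $r$ is orthogonal to the affine functions and has
$\sum_pr_px^p(x^p)^T\succ0$.

Let $W$ hold all weights from the input coordinates to hidden nodes. Then $F_p$
is $f_\theta(Wx^p)$ plus a linear function of $x^p$. Set the hidden biases to
$b$, the weights from hidden nodes to the output to $g''(b)$, and all other
weights to zero. Choose the output bias so that $F=0$. Here
$\nabla^2f_\theta(0)\succ0$, so nearby
\[
\langle r,F\rangle=\tfrac12\sum_pr_p\nabla^2f_\theta(0)(Wx^p,Wx^p)+O(\|W\|^3)
\ge c\|W\|^2
\]
with $c>0$. By (\ref{exE}) this point is a local minimum, and it is spurious.
\end{proof}

\section{Proof of optimality}\label{sec:proof}

\subsection{Notation and conventions}

From now on $i,j,k$ denote individual nodes, and $|j|$ is the layer of $j$. The
weight from $i$ to $j$ is $v_{ij}$, taken to be zero unless $|i|<|j|$. The
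vectors $s_j,h_j\in\R^J$ list the inputs and outputs of node $j$ over the
samples, and $u_j=g'(s_j)$. Layer $0$ includes a constant node, and $V_0$ is the
span of the outputs of this layer. An invertible affine change of inputs can be
absorbed in the weights. We may therefore assume that $\|x^p\|=1$ and that at
most $J$ input coordinates are not identically zero.

Products of vectors are entrywise, and the product of two subspaces is the span
of the products of their elements. All algebras contain $1$. A subalgebra
$\cA\subset\R^J$ consists of the vectors which are constant on the
\emph{blocks} of a partition of the samples. By part (1) of Assumption
\ref{hyp},
\begin{equation}\label{sign}
u_j\in\cA\quad\Longrightarrow\quad s_j^2\in\cA\ \hbox{ and }\
f(s_j)\in\cA+\cA s_j\ \hbox{ for every }f:\R\to\R .
\end{equation}

Suppose that $\cD$ is a set of hidden nodes with relations
\begin{equation}\label{rel}
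h_j=\sum_{i\notin\cD,\ |i|<|j|}c_{ji}h_i\qquad(j\in\cD).
\end{equation}
For $j\in\cD$ and $|k|>|j|$, we may add any $t$ to $v_{jk}$ and subtract
$tc_{ji}$ from each $v_{ik}$ without changing any node input. All these weights
exist because the network is dense. Such moves generate an affine space $\cF$
through $v$, which we call the \emph{flat} of the relations. On $\cF$ all node
inputs are constant, and the weights leaving $\cD$ are free coordinates.

We also need to find a long, homogeneous part of the network close to the
output.

\begin{lemma}\label{window}
Let $Q$ and $M(0),M(1),\dots$ be positive integers. Every sufficiently long
finite sequence $X_1,X_2,\dots$ of subspaces of $\R^Q$ has the following
property. For some $a\ge0$, there are $M(a)$ consecutive nonempty intervals of
indices, the first starting at $a+1$, over which the sums of the $X_i$ are equal.
\end{lemma}

\begin{proof}
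Suppose there are arbitrarily long counterexamples. Along a diagonal
subsequence, each $\dim(X_i+\dots+X_j)$ is eventually a constant $D(i,j)$. The
integer $\sup_jD(i,j)$ is nonincreasing in $i$, so it has a constant value $D$
for all $i$ greater than some $a$. Starting at $a+1$, choose $M(a)$ consecutive
intervals with $D(i,j)=D$. Their union also has the value $D$. Far enough along
the subsequence, the sum over each interval therefore equals the sum over the
union, a contradiction.
\end{proof}

\subsection{Perturbations which preserve the output}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $v$. There are six steps: (1) choosing the layers to be perturbed; (2)
recording the order at which each direction can appear in an increment; (3)
preserving the output to leading order; (4) separating the samples; (5) making
the leading order equations nondegenerate; and (6) solving the exact equations.

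\medskip
\textit{(1) (Choice of layers).}
For $n\ge1$, take $m=m(n)$ so large that any $2nJ^2$ homogeneous polynomials of
degree at most $2J$ on $\R^m$ are round on a common subspace of dimension
$3J+1$. For a hidden node $j$, let
\[
\gamma_j=(s_j,g'(s_j),\dots,g^{(2J)}(s_j))\in\R^{J(2J+1)} .
\]
Apply Lemma \ref{window} to $X_i=\operatorname{span}\{\gamma_j:|j|=L-i\}$, with
$M(a)=(n+2)Jm(n)+1$ and $n=(a+1)l$. This defines $L_0(J,l)$.

Call the resulting intervals of layers \emph{stages}. In every stage the
$\gamma_j$ span the same space $\Gamma$. Let $K$ be the set of nodes after the
last stage. It contains the output nodes and has at most $n$ elements. Let $I$
be the set of nodes in all stages except the one nearest the input. Divide $I$
into $(n+2)J$ \emph{groups} of $m$ consecutive stages.

Let $\cA$ be the algebra generated by the $u_j$, $j\in I$. It is also generated
by the $u_j$ in any single stage. Put
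\[
Z=V_0+\operatorname{span}\{s_j:j\in I\}.
\]
The $s_j$ of the omitted stage have the same span as those of $I$. Hence every
element of $Z$ is a linear combination of outputs of nodes before $I$. Span $Z$
by $1$, the nonzero input coordinates, and at most $J$ of the $s_j$ with
$j\in I$. Let $y_p\in\R^e$, where $e\le2J+1$, list the values of these vectors
at sample $p$. By (\ref{sign}) and the normalization of the inputs,
\begin{equation}\label{radius}
\|y\|^2:=(\|y_p\|^2)_p\in\cA .
\end{equation}

Given $z\in Z^{I\cup K}$, we can add $\eps z_j$ to the input of each
$j\in I\cup K$ by changing weights from nodes before $I$, linearly in $\eps z$.
The increments in $I$ satisfy
\begin{equation}\label{incr}
\Delta s_j=\eps z_j+\sum_{i\in I}v_{ij}\Delta h_i,\qquad
\Delta h_j=g(s_j+\Delta s_j)-g(s_j).
\end{equation}
For $k\in K$ we have $\Delta s_k=G_k+\sum_{i\in K}v_{ik}\Delta h_i$, where
\begin{equation}\label{G}
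G_k=\eps z_k+\sum_{i\in I}v_{ik}\Delta h_i .
\end{equation}
The map from $G=(G_k)$ to $(\Delta s_k)_{k\in K}$ is a triangular diffeomorphism
fixing zero. So the perturbed weights satisfy (\ref{regular}) if $G=0$ and
$D_zG$ is surjective.

\medskip
\textit{(2) (Orders of increments).}
Assign the order $\nu\ge0$ to each expression
\begin{equation}\label{gen}
g^{(\nu+1)}(s_j)\,w_1\cdots w_\nu,\qquad j\in I,\quad w_1,\dots,w_\nu\in Z .
\end{equation}
Let $A_r\subset\R^J$ be the span of all products of such expressions, including
the empty product, with total order at most $r$. Then $A_0=\cA$ and
$A_rA_{r'}\subset A_{r+r'}$.

For samples $p\ne q$, take $w\in V_0$ equal to $1$ at $p$ and $0$ at $q$. Both
$g''(s_j)w$ and $g'''(s_j)w^2$ vanish at $q$, and one of them is nonzero at $p$.
Multiplying such vectors over all $q\neq p$ shows that $A_{2J-2}=\R^J$.

Define spaces of formal power series and their quotients by
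\begin{align*}
\fA&=\Big\{\sum_{r\ge0}\eps^ra_r:a_r\in A_r\Big\},& R&=\fA/\eps\fA,\\
\fM&=\Big\{\sum_{r\ge1}\eps^r\mu_r:\mu_r\in A_{r-1}Z\Big\},& N&=\fM/\eps\fM .
\end{align*}
Then $\fA$ is a commutative algebra, and $\fM$ is the $\fA$-module generated by
$\eps Z$. Both $R$ and $N$ have real dimension $J$. Writing $[\,\cdot\,]$ for
classes, $N$ is generated over $R$ by $[\eps Z]$. Every series divisible by
$\eps^{2J}$ lies in both $\eps\fA$ and $\eps\fM$.

By construction, $g^{(\nu+1)}(s_j)\fM^\nu\subset\fA$ for $j\in I$. Taylor
expansion thus gives, for $\zeta\in\fM$,
\begin{equation}\label{taylor}
g'(s_j+\zeta)\in\fA,\qquad g(s_j+\zeta)-g(s_j)\in\fM ,
\end{equation}
and shows that the classes of these series, in $R$ and $N$ respectively, depend
only on $[\zeta]$. By induction over layers, the Taylor series of (\ref{incr})
and (\ref{G}) lie in $\fM$ for every $z$.

\medskip
\textit{(3) (A solution to leading order).}
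First perturb only the biases in $I$, taking $z_j=\lambda_j1$ with
$\lambda\in\R^I$, and $z_k=0$ on $K$. Write
\[
\Delta s_j=\eps\sigma_j(\lambda)+O(\eps^2),\qquad
G_k=\sum_{r\ge1}\eps^rP_{k,r}(\lambda),
\]
where $P_{k,r}:\R^I\to\R^J$ is a homogeneous polynomial map of degree $r$. For
$a\in\cA$, (\ref{sign}) gives $g^{(\nu)}(s_j)a^\nu\in\cA Z$, and so
\[
g(s_j+\eps a)-g(s_j)\in\eps u_ja+\eps\fM .
\]
By (\ref{taylor}) and induction, $\Delta s_j$, $\Delta h_j$ and $G_k$ lie in
$\eps\cA+\eps\fM$. In particular,
\begin{equation}\label{gain}
\sigma_j(\lambda)\in\cA,\qquad
\eps^rP_{k,r}(\lambda)\in\eps\fM\quad\hbox{for }r\ge2 .
\end{equation}

Let $\sigma_{j,B}(\lambda)$ be the value of $\sigma_j(\lambda)$ on a block $B$
of $\cA$. For each $B$, the linear forms $\sigma_{j,B}$, $j\in I$, are
independent, since they are unitriangular in $\lambda$. A generic
$m$-dimensional subspace of $\R^I$ therefore has the property that
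\begin{equation}\label{few}
\hbox{for each $B$ and each $\lambda\ne0$ in it, fewer than $m$ of the
$\sigma_{j,B}(\lambda)$ vanish.}
\end{equation}
Inside such a subspace, choose $\Lambda$ of dimension $3J+1$ on which all
entries of the $P_{k,r}$, for $k\in K$ and $r\le2J$, are round.

For a linear isometry $W:\R^e\to\Lambda$, define $z^W$ by
\[
z^W_j(p)=(Wy_p)_j\quad(j\in I),\qquad z^W_k=0\quad(k\in K).
\]
At sample $p$ this has the same effect as the bias perturbation $Wy_p$. Hence,
for any unit vector $\lambda\in\Lambda$, the perturbation $z^W$ gives
\[
G_k=\sum_{r=2,4,\dots,2J}\eps^rP_{k,r}(\lambda)\|y\|^r+O(\eps^{2J+1}).
\]
By (\ref{radius}) and (\ref{gain}), we conclude that $[G_k]=0$ for all $k\in K$.

\medskip
\textit{(4) (Separating the samples).}
For the perturbation $z^W$, put $\bar u_j=[g'(s_j+\Delta s_j)]\in R$. We claim
that for some $W$, the $\bar u_j$ in each single group generate the algebra $R$.

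We have $R=\cA\oplus\fm$, where $\fm$ is the nilpotent ideal of classes with
zero constant term. The $\bar u_j$ in a group generate a subalgebra which maps
onto $R/\fm=\cA$. Idempotents lift uniquely modulo a nilpotent ideal, so this
subalgebra contains each block indicator $1_B$, and hence $\cA$. It is therefore
enough to show, for each $B$, that the elements $1_B(\bar u_j-u_j)$ of the group
span $Y_B=1_B(\fm/\fm^2)$.

For a linear form $\omega$ on $\R^e$, let $\Xi(\gamma_j,\omega)\in Y_B$ be the
class of
\[
1_B\sum_{\nu=1}^{2J-1}\frac{\eps^\nu}{\nu!}\,g^{(\nu+1)}(s_j)\,\omega(y)^\nu .
\]
This is linear in $\gamma_j\in\Gamma$ and polynomial in $\omega$. Its values
span $Y_B$. Indeed, scaling $\omega$ and polarizing recovers $\eps^\nu1_B$ times
each expression (\ref{gen}) with $1\le\nu<2J$, and products of two factors of
positive order lie in $\fm^2$. The terms of $\Delta s_j$ beyond the first are
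combinations of elements of $\eps Z$ with coefficients in $\fA$ having zero
constant term. Their contribution to $\bar u_j$ thus lies in $\fm^2$, and
\begin{equation}\label{cot}
1_B(\bar u_j-u_j)\equiv\Xi(\gamma_j,\sigma_{j,B}\circ W)\pmod{\fm^2}.
\end{equation}

Fix a group and a block $B$, and let $c=\dim Y_B<J$. We select nodes
$j_1,\dots,j_c$ in the group and forms $\omega_1,\dots,\omega_c$ such that the
$\sigma_{j_t,B}$ are independent on $\Lambda$ and the
$\Xi(\gamma_{j_t},\omega_t)$ are independent in $Y_B$. Suppose fewer than $c$
have been selected. The selected $\sigma_{j_t,B}$ vanish at some nonzero
$\lambda\in\Lambda$. By (\ref{few}), one of the $m$ stages of the group has
$\sigma_{j,B}(\lambda)\ne0$ for all its nodes. The $\gamma_j$ of this stage span
$\Gamma$. So for one of its nodes and some $\omega$, the vector
$\Xi(\gamma_j,\omega)$ is outside the span obtained so far, and the selection
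continues.

It follows that $\det(\Xi(\gamma_{j_t},\omega_t))_{t\le c}$ is a nonzero
polynomial in $(\omega_1,\dots,\omega_c)$. Since $\dim\Lambda\ge c+e$, every
sufficiently small tuple of forms equals $(\sigma_{j_t,B}\circ W)_{t\le c}$ for
some isometry $W$. To see this, prescribe the component of $W$ orthogonal to the
common kernel of the $\sigma_{j_t,B}$, and complete it to an isometry within
that kernel. The determinant of the selected vectors (\ref{cot}) is thus a
nonzero analytic function on the connected manifold of isometries
$\R^e\to\Lambda$. There are finitely many groups and blocks, so some $W$ works
for all of them. We fix this $W$.

\medskip
\textit{(5) (Nondegeneracy).}
To each node before or in $I$, attach the pair
$(h_j,[\Delta h_j])\in\R^J\oplus N$ given by $z^W$. Here $\Delta h_j=0$ before
$I$. At most $2J$ layers of $I$ enlarge the span of the pairs from earlier
layers. Let $\cD$ consist of the nodes in the other layers of $I$. We may choose
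relations (\ref{rel}) which hold for the pairs, and not only for the $h_j$. Let
$\cF$ be their flat.

On $\cF$ the $s_j$ are constant, and hence so are $\fA$ and $\fM$. Keep $z=z^W$
fixed. A move in $\cF$ adds to $\Delta s_k$ or $G_k$ a multiple of
$\Delta h_j-\sum_ic_{ji}\Delta h_i$, whose class is zero. By (\ref{taylor}) and
induction over layers, the classes $[\Delta s_j]$, $[\Delta h_j]$ and
$\bar u_j$ are constant on $\cF$, and $[G]=0$ throughout $\cF$.

By the chain rule, the derivative of $z\mapsto[G_k]$ at $z^W$ is
\begin{equation}\label{deriv}
\dot z\mapsto[\eps\dot z_k]+\sum_{j\in I}\tau_{jk}[\eps\dot z_j],\qquad
\tau_{jk}=\bar u_j\Big(v_{jk}+\sum_{i\in I}v_{ji}\tau_{ik}\Big)\in R .
\end{equation}
We find a point of $\cF$ at which these maps are jointly onto $N^K$. At least
$nJ$ groups lie entirely in $\cD$. Assign $J$ of them to each $k\in K$, with no
group used twice, and begin with all weights leaving $\cD$ equal to zero.

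For a given $k$, run through its groups from last to first, selecting at most
one node in each. Let $T\subset R$ be the span of $1$ and the $\tau_{ik}$ of the
nodes selected so far. If $T\ne R$, then $T$ is not an ideal. By step (4), the
current group has a node $j$ with $\bar u_j\pi\notin T$ for some $\pi\in T$.
Select $j$, and choose its weights to $k$ and to the previously selected nodes
so that $\tau_{jk}=\bar u_j\pi$. This increases $\dim T$, so we finish with
$T=R$.

The nodes selected for $k$ have $\tau_{jk'}=0$ for $k'\ne k$. Since $[\eps Z]$
generates $N$, the derivative (\ref{deriv}) is onto $N^K$ at this point. Its
entries are polynomials on $\cF$. It is therefore onto at points of $\cF$
arbitrarily close to $v$.

\medskip
\textit{(6) (An exact solution).}
Work at such a point. Choose a basis $f_1,\dots,f_J$ of $\R^J$ adapted to the
flag $A_0Z\subset A_1Z\subset\cdots$, and let $r_a\ge1$ be least with
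$f_a\in A_{r_a-1}Z$. The map $G_k$ is analytic in $(z,\eps)$, and its Taylor
series lies in $\fM$ for every $z$. Hence
\[
G_k=\sum_{a=1}^J\eps^{r_a}\Phi_{k,a}(z,\eps)f_a
\]
with $\Phi$ analytic, and $\Phi(z,0)$ lists the coordinates of $[G]$. We have
shown that $\Phi(z^W,0)=0$ and that $D_z\Phi(z^W,0)$ is surjective. The implicit
function theorem gives $z(\eps)\to z^W$ with $\Phi(z(\eps),\eps)=0$ and
$D_z\Phi$ surjective there. For small $\eps\ne0$ we thus have $G=0$ and $D_zG$
surjective. The weights change by $O(\eps)$, which proves (\ref{regular}).

A submersion is open, so $F$ maps each neighborhood of $v$ onto a neighborhood
of $F(v)$. If $v$ is a local minimum of $E$, then each $S_L^p$ is a local
minimum of $\phi_p$, and part (3) of Assumption \ref{hyp} gives $E(v)=E_{\min}$.
\end{proof}

\subsection{An explicit depth}

\begin{proof}[Proof of Theorem \ref{explicit}]
Suppose that $v$ is a local minimum with $E(v)>E_{\min}$. At most $J-1$ hidden
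layers enlarge the span of the outputs of earlier layers. Let $\cD$ consist of
the nodes in the other hidden layers, and let $\cF$ be the flat of corresponding
relations (\ref{rel}). All points of $\cF$ near $v$ are local minima. Since
$\nabla E$ is polynomial on $\cF$, it vanishes on all of $\cF$.

Let $\beta_k=\partial E/\partial s_k\in\R^J$ be the backpropagated error. For a
hidden node,
\[
\beta_j=u_j\delta_j,\qquad\delta_j=\sum_kv_{jk}\beta_k .
\]
There are an output node $o$ and a sample $p$ with $\beta_o(p)\ne0$. For
$j\in\cD$, the polynomial $\delta_j(p)$ is not identically zero on $\cF$, as we
see by connecting $j$ to $o$ alone. After a small move in $\cF$, we may assume
that $\delta_j(p)\ne0$ for all $j\in\cD$.

\medskip
\textit{(1) (Orthogonality).}
Let $U_a$ be the span of the products $u_{j_1}\cdots u_{j_t}$, $t\ge0$, over
nodes of $\cD$ with $|j_1|<\dots<|j_t|\le a$. Then
\begin{equation}\label{orth}
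\beta_k\perp U_aV_0\qquad\hbox{for }|k|>a .
\end{equation}
Indeed, at a stationary point every $\beta_j$ is orthogonal to $V_0$. Move in
$\cF$ so that the only nonzero weights leaving $j_1,\dots,j_t$ are unit weights
along $j_1\to\dots\to j_t\to k$. This leaves $\beta_k$ unchanged and gives
$\beta_{j_1}=u_{j_1}\cdots u_{j_t}\beta_k$, proving (\ref{orth}).

Call a layer $a$ of $\cD$, and its nodes, \emph{quiet} if $U_a=U_{a-1}$. All but
at most $2J-2$ hidden layers are quiet. Let $\cA_a$ be the algebra generated by
the $u_j$ of quiet nodes with $|j|\le a$. If $j$ is in a quiet layer $a$, then
$u_jU_{a-1}\subset U_{a-1}$. By induction, $\cA_a\subset U_a$ for all $a$.

Call a block of $\cA_{L-1}$ \emph{active} if $\beta_k$ is not zero on it for
some output node $k$. By (\ref{orth}), the inputs in an active block are
affinely dependent. Hence there are at most $J/\kappa$ active blocks. Their
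union $\Omega$ contains $p$, and all $\delta_j$ vanish outside $\Omega$.

\medskip
\textit{(2) (A direction which does not move the output).}
For a change $\lambda$ of the hidden biases, let $\sigma_j(\lambda)$ be the
first order change of $s_j$. We claim that some $\lambda\ne0$, supported on
quiet nodes, satisfies
\[
\sigma_k(\lambda)=0\ \hbox{ on $\Omega$ for non-quiet hidden $k$},\qquad
\sigma_k(\lambda)=0\ \hbox{ for output nodes $k$}.
\]
Impose these linear conditions one layer at a time. Once they hold before layer
$|j|$, the vector $\sigma_j(\lambda)$ agrees on $\Omega$ with an element of
$\cA_{|j|-1}$. Each non-quiet hidden node therefore costs at most $J/\kappa$
conditions. If $l$ is the hidden width, there are at most $2lJ^2/\kappa+l_LJ$
conditions and at least $(L-2J+1)l$ unknowns. The claim follows from
(\ref{depth}).

\medskip
\textit{(3) (The Hessian).}
For $z\in V_0$, let $\lambda\otimes z$ be the direction in weight space which
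adds $\lambda_jz$ to each $s_j$ through the weights from layer $0$. It changes
$s_j$ by $\sigma_j(\lambda)z$ to first order, so $DF(\lambda\otimes z)=0$. For
any change $\lambda'$ of the hidden biases and any $z'\in V_0$, the chain rule
then gives
\[
D^2E(\lambda\otimes z,\lambda'\otimes z')=\langle\Theta(\lambda'),zz'\rangle,
\qquad
\Theta(\lambda')=\sum_{j\ \rm hidden}\delta_j\,g''(s_j)\,
\sigma_j(\lambda)\sigma_j(\lambda').
\]
Only quiet nodes contribute to this sum. For these nodes $s_j\in\cA_{|j|}$,
because $g'$ is injective. Thus $g''(s_j)\sigma_j(\lambda)^2$ agrees on $\Omega$
with an element of $\cA_{|j|}$, and (\ref{orth}) gives
$\langle\Theta(\lambda),1\rangle=0$. The input coordinates $x_a\in V_0$ satisfy
$\sum_ax_a^2=1$, so
\[
\sum_aD^2E(\lambda\otimes x_a,\lambda\otimes x_a)
=D^2E(\lambda\otimes1,\lambda\otimes1)=0 .
\]
Since $D^2E\succeq0$, its kernel contains $\lambda\otimes z$ for all $z\in V_0$.
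Therefore $\Theta(\lambda')$ is orthogonal to $V_0V_0=\R^J$, and vanishes for
every $\lambda'$.

The forms $\lambda'\mapsto\sigma_j(\lambda')(p)$, for hidden $j$, are
unitriangular and so form a basis. Hence
$\delta_j(p)g''(s_j(p))\sigma_j(\lambda)(p)=0$ for each $j$. This gives
$\sigma_j(\lambda)(p)=0$ for quiet $j$, and the same holds for the other hidden
nodes by step (2). Thus $\lambda=0$, a contradiction.
\end{proof}

\subsection{Convergence of the error}

\begin{proof}[Proof of Corollary \ref{conv}]
By (\ref{step}) and Taylor's theorem, for $v^k\in\mathcal B$ and $\eta\le1$,
\[
E(\tilde v^{k+1})\le E(v^k)-\big((1-\alpha)\eta-C\eta^2\big)\|\nabla E(v^k)\|^2,
\]
where $C>0$ depends only on $E$ and $\mathcal B$. Take
$\eta_0=\min(1,(1-\alpha)/C)$.

By the conditional Borel--Cantelli lemma, the following holds almost surely for
every ball $O$ with rational center and radius. If $O$ lies within distance
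$\rho$ of $\tilde v^k$ for infinitely many $k$, then some trial point
$\tilde v^k+\xi^k$ lands in $O$.

If the weights stay in $\mathcal B$, then $E(v^k)$ decreases to $E(v^*)$, where
$v^*$ is any cluster point of the $\tilde v^k$. Suppose $E(v^*)>E_{\min}$. Then
$v^*$ is not a local minimum, so $E<E(v^*)$ on some rational ball within
distance $\rho/2$ of $v^*$. A trial lands in this ball and brings the error
below its limit, a contradiction.
\end{proof}

\section{Conclusion}

On normalized data, enough densely connected layers remove every spurious local
minimum, including the non-strict minima left open in \cite{nmh}. This gives an
answer, at the level of the error surface, to the question of \cite{aks} about
depth and skip connections. Proposition \ref{seq} shows that depth alone is not
enough, and Proposition \ref{quadric} shows that the condition on the inputs is
necessary up to degenerate convex quadrics.

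Several questions are not settled here. We have no explicit depth for sigmoid or
tanh networks. Our proofs use all skip connections, so they do not cover
encoders in which connections may not cross a code layer. Finally, we do not
know whether the random trials and the bound on the weights can be removed from
Corollary \ref{conv} for almost every initial point.

\end{document}
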